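# Minimum-energy bridges of linear systems under nonlinear forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Georgiou showed that the bridge of a controllable linear system is generated by the feedback that steers the noiseless system to the end-point with least energy. We determine how much of this survives when a smooth, possibly time-dependent force of at most linear growth acts through the noise channels. Consider a constant controllable pair with $n$ states, $m$ independent inputs and smallest controllability index $r$. If the force is not affine, the end-points whose bridge is generated by minimum-energy feedback form a set of dimension at most $n-r+1$ when $m<n$, and at most $n-2$ when $m=n$. Both bounds are attained for every such pair. They remain upper bounds for time-varying pairs under a rank condition. For $r\ge2$ the extremal forces are built from the inviscid Burgers equation. In particular, there are nonlinear forces on an inertial particle under which every bridge that ends at rest is generated exactly.

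## I. Introduction

A particle of unit mass that moves in a force field and is agitated by white noise obeys the Langevin equation
$$dx=v\,dt,\qquad dv=f(t,x,v)\,dt+dw. \tag{1}$$
Conditioning on its state at $t=1$ produces a bridge. The conditioning acts as an additional force, the logarithmic derivative of a transition density. When $f=0$ and the end-point is the origin, this force is
$$-\frac{6}{(1-t)^2}\,x-\frac{4}{1-t}\,v .$$
The same feedback brings a noiseless particle to rest at the origin with least energy. Chen and Georgiou [1] proved that the two feedbacks agree for controllable linear time-varying systems and all end-points. The agreement is useful because a minimum-energy control can be found without solving a partial differential equation.

For nonlinear dynamics the usual methods involve a correction or a limit. Delyon and Hu [2], who also give an SDE for the linear bridge, account for a nonlinear force by a Girsanov weight. Guided proposals [3], [4] are corrected by a likelihood ratio. The logarithmic transformation relates conditioning to *stochastic* control [5], [6], and deterministic control appears as the noise tends to zero [7], [8]. That this approximation is exact for quadratic actions is classical in physics [9]. Which nonlinear diffusions have Gaussian bridges is a different question, studied in [10], [11].

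Here we ask for how many end-points the theorem of [1] can remain true, with no correction, under a nonlinear force. We are not aware of an earlier bound. The forces we allow are smooth, grow at most linearly, may depend on time, and enter through the same channels as the noise. For constant pairs we find the exact answer in terms of the controllability indices. For instance, for $x^{(r)}=f+dw/dt$ in $\mathbb R^m$ with $m\ge2$, the least possible codimension of the set of such end-points is
$$2,\ 1,\ 2,\ 3,\ 4,\dots\qquad\text{for}\qquad r=1,\ 2,\ 3,\ 4,\ 5,\dots$$
Among these systems only the inertial particle admits a whole hyperplane.

After formulating the problem, we describe the extremal forces for Brownian and inertial particles, and then construct them for any chain of integrators. We next prove the bound for time-varying systems, and finally show that it is attained for every constant pair.

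## II. Bridges and minimum-energy control

We consider
$$d\xi=A(t)\xi\,dt+B(t)\big(f(t,\xi)\,dt+dw\big), \tag{2}$$
where $\xi\in\mathbb R^n$ and $w$ is a standard Wiener process in $\mathbb R^m$. Let $B_0=B$ and $B_{j+1}=\dot B_j-AB_j$. We assume throughout:

**(A1)** $A$, $B$ and $f$ are $C^\infty$ for $t$ in a neighborhood of $[0,1]$, and $|f(t,\xi)|\le C(1+|\xi|)$.

**(A2)** At each $t\in[0,1]$, $B$ has rank $m$ and the columns of $B_0,B_1,\dots$ span $\mathbb R^n$.

Let $r$ be the largest integer such that $[B_0,\dots,B_{r-1}]$ has rank $rm$ throughout $[0,1]$. For a constant pair, $r$ is the smallest controllability index. We call $f$ *affine* if $f(t,\cdot)$ is affine for every $t\in[0,1]$.

A prime denotes transposition, $\Phi$ is the transition matrix of $A$, and
$$\tau=1-t,\quad D=\partial_t+(A\xi)'\nabla,\quad \nabla_Bh=B'\nabla h,\quad \Delta_Bh=\operatorname{tr}(B'\nabla^2h\,B).$$

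### A. Statistics of the bridge

The bracket of $D+(Bf)'\nabla$ with a column of $B_j$ is the corresponding column of $B_{j+1}$, modulo the range of $B$. Thus (A2) implies Hörmander's condition. Hence (2) has a transition density $p(t,\xi;s,z)$ which is smooth for $t<s$ and satisfies both Kolmogorov equations [12], [13].

The density is positive. By the strong maximum principle [14], a zero would propagate to all earlier points from which it can be reached. These are all points, since a control can cancel $f$.

The function $p_y(t,\xi)=p(t,\xi;1,y)$ solves
$$Dh+f'\nabla_Bh+\tfrac12\Delta_Bh=0. \tag{3}$$
The bridge to $y$ is the Doob transform of (2) by $p_y$. It is obtained by adding the feedback $\nabla_B\log p_y$ to $f$.

### B. Optimal control and SDE representation

Let $V_y(t,\xi)$ be the infimum of $\frac12\int_t^1|u|^2ds$ over controls that steer
$$\dot\xi=A\xi+B\big(f(t,\xi)+u\big) \tag{4}$$
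from $\xi$ at time $t$ to $y$ at time $1$. A superscript $0$ refers to the case $f=0$. There
$$V^0_y=\tfrac12\big(\xi-\Phi(t,1)y\big)'\hat P^{-1}\big(\xi-\Phi(t,1)y\big),\qquad p^0_y=a(t)e^{-V^0_y}, \tag{5}$$
where $\dot{\hat P}=A\hat P+\hat PA'-BB'$, $\hat P(1)=0$, and $a=\det\big(2\pi\Phi(1,t)\hat P\Phi(1,t)'\big)^{-1/2}$. Note that $\dot a/a=\frac12\Delta_BV^0_y$.

**Lemma 1.** *The function $V_y$ is locally Lipschitz on $[0,1)\times\mathbb R^n$, and:*

1. *$C^{-1}|\xi|^2-C\le V_y\le C(1+|\xi|^2)$, locally uniformly in $t<1$.*
2. *For fixed $t,y,z$, we have $V_y-V_z=o(|\xi|^2)$ as $|\xi|\to\infty$.*
3. *For $t$ near $1$, $|V_y-V_y^0|\le\epsilon(t)(1+V^0_y)$, where $\epsilon(t)\to0$ as $t\to1$.*

*Proof.* Describe a trajectory by its total input $\omega=f+u$, so that the end-point constraint is linear in $\omega$. Norms of inputs are taken in $L^2(t,1)$.

By Gronwall's inequality, a trajectory is bounded by $C(1+|\xi|+\|u\|)$. Going backward in time gives $|\xi|\le C(1+|y|+\|u\|)$, which is the lower bound in 1. The upper bound follows by choosing the $\omega$ that is optimal for $f=0$.

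A displacement of $\xi$ is compensated by adding to $\omega$ an input of proportional norm. On bounded sets this changes the trajectory, and hence $u$, proportionally. So $V_y$ is locally Lipschitz in $\xi$. In time $\delta$ the state moves by at most $C\int_t^{t+\delta}(1+|u|)ds$, and $\frac12|u|^2-C|u|$ is bounded below. Dynamic programming therefore gives $|V_y(t,\xi)-V_y(t+\delta,\xi)|\le C\delta$ locally.

For 2, take a nearly optimal trajectory to $y$. On $[1-\delta,1]$, add to $\omega$ a fixed input that moves the end-point to $z$. On this interval $f$ has norm at most $C\sqrt\delta\,|\xi|+C_\delta$ along either trajectory, with $C$ independent of $\delta$. By symmetry in $y$ and $z$,
$$\big|\sqrt{V_y}-\sqrt{V_z}\big|\le C\sqrt\delta\,|\xi|+C_\delta .$$
Since $\delta$ is arbitrary, 2 follows from 1.

Finally, a trajectory ending at $y$ is bounded by $C(1+\|\omega\|)$, uniformly in $t$. Thus $\|u-\omega\|\le C\sqrt\tau(1+\|\omega\|)$, and taking infima gives 3. ∎

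By dynamic programming, $V_y$ satisfies almost everywhere
$$DV+f'\nabla_BV-\tfrac12|\nabla_BV|^2=0, \tag{6}$$
and the minimum-energy feedback is $-\nabla_BV_y$. We call the end-point $y$ **exact** if this feedback generates the bridge, that is, if
$$-\nabla_BV_y=\nabla_B\log p_y\quad\text{almost everywhere on }(0,1)\times\mathbb R^n .$$
Let $\mathcal E$ be the set of exact end-points. The theorem of [1], which can be read off (5), says that $\mathcal E=\mathbb R^n$ when $f=0$. Below, $\dim$ is Hausdorff dimension and $\dim\emptyset=-1$.

**Theorem 2.** *Assume (A1) and (A2). If $f$ is not affine, then*
$$\dim\mathcal E\le\begin{cases}n-r+1&\text{if }m<n,\\ n-2&\text{if }m=n.\end{cases}$$
*For every constant pair $(A,B)$ satisfying (A2), equality holds for some non-affine $f$ satisfying (A1).*

The examples will be checked with the following criterion.

**Lemma 3.** *Let $A$ and $B$ be constant. Let $W\ge0$ be a smooth solution of (6) on $[0,1)\times\mathbb R^n$ with $\Delta_BW=\Delta_BV_y^0$. Suppose that*
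$$|W-V^0_y|\le\epsilon(t)(1+V^0_y),\qquad \epsilon(t)\to0\ \text{ as }t\to1. \tag{7}$$
*Then $V_y=W$ and $p_y=a(t)e^{-W}$. In particular, $y$ is exact.*

*Proof.* Along any solution of (4),
$$\frac{dW}{dt}=\tfrac12|u+\nabla_BW|^2-\tfrac12|u|^2 . \tag{8}$$
If the solution has finite energy and ends at $y$, then $V^0_y(s,\xi(s))\le\frac12\int_s^1|f+u|^2\to0$. By (7), $W\to0$ along it as well. Hence $V_y\ge W$.

Under the feedback $u=-\nabla_BW$, the energy spent never exceeds $W(t,\xi)$. The solution therefore exists up to time $1$. Along it $W$ is bounded, and so is $V^0_y$. Since $\hat P\to0$, it ends at $y$. Hence $V_y=W$.

The function $h=ae^{-W}$ solves (3) and is bounded on $[t,s]\times\mathbb R^n$ for $s<1$. By Itô's formula,
$$h(t,\xi)=\int p(t,\xi;s,z)\,h(s,z)\,dz .$$
Let $s\to1$. By (7) and comparison with Gaussians, the integral of $h(s,\cdot)$ over any ball centered at $y$ tends to $1$. Outside the ball, $V^0_y\ge C^{-1}/(1-s)$, whereas $a(s)$ grows only like a power of $1/(1-s)$. So $h(s,\cdot)\to0$ uniformly there. Continuity of $p$ gives $h=p_y$. ∎

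## III. Brownian and inertial particles

### A. The Brownian particle

Let $A=0$, $B=I$, $n\ge2$, and
$$f(\xi)=(\sin\xi_1)\,(-\xi_2,\ \xi_1,\ 0,\dots,0)'. \tag{9}$$
If $y_1=y_2=0$, this force is tangent to the level sets of $V^0_y=|\xi-y|^2/2\tau$. Lemma 3 applies with $W=V^0_y$. Thus $\mathcal E$ contains a subspace of dimension $n-2$.

### B. The inertial particle

In (1) there is a single input, so the force cannot be hidden in this way. The minimum energy itself has to change.

Let $\varphi$ be smooth, with $\varphi_z$ bounded and nonconstant and $\sup|\varphi_{zz}|<3$. Let $\psi(t,x)$ be the solution by characteristics of
$$\psi_t+\tfrac12\tau^2\psi_x^2=0,\qquad\psi(1,\cdot)=\varphi .$$
Its derivative $g=\psi_x$ solves Burgers' equation $g_t+\tau^2gg_x=0$. Consider the force
$$f(t,x,v)=-2\tau g+\tfrac12\tau^2g_x\,(v-\tau^2g). \tag{10}$$
We claim that, for every end-point $y=(\bar x,0)$,
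$$V_y=\frac{6(x-\bar x)^2}{\tau^3}+\frac{6(x-\bar x)\tilde v}{\tau^2}+\frac{2\tilde v^2}{\tau}+\psi(t,x)-\varphi(\bar x),\qquad p_y=\frac{\sqrt3}{\pi\tau^2}\,e^{-V_y},$$
where $\tilde v=v-\frac12\tau^2g$. Every bridge that ends at rest is then generated by minimum-energy feedback, and its SDE is
$$dx=v\,dt,\qquad dv=\Big(-\frac{6(x-\bar x)}{\tau^2}-\frac{4v}{\tau}+\tfrac12\tau^2g_x\,(v-\tau^2g)\Big)dt+dw. \tag{11}$$
The claim is the case $r=2$ of the next section.

## IV. The bridge for a chain of integrators

Let $n=r\ge2$ and $m=1$, with basis $e_0,\dots,e_{r-1}$ and
$$Ae_0=0,\qquad Ae_j=e_{j-1},\qquad B=e_{r-1},\qquad \hat P=\int_0^\tau e^{-As}BB'e^{-A's}ds .$$
The force will be built from a single output $c(t)'\xi$ on which the noise does not act directly.

### A. Choice of the output

Let $\Pi$ be an orthogonal polynomial of degree $r-2$ for the weight $\lambda^2$ on $[0,1]$, and write
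$$\Pi(\lambda)=\sum_{j=1}^{r-1}\delta_j\frac{(-\lambda)^{r-1-j}}{(r-1-j)!},\qquad b_i=\int_0^1\lambda^i\,\Pi(\lambda)\,d\lambda .$$
Orthogonality means that $b_2=\dots=b_{r-1}=0$. All zeros of $\Pi$ lie in $(0,1)$, so its coefficients alternate in sign, and we may take all $\delta_j>0$.

Define $\gamma_{r-1}=0$ and $\gamma_{j-1}=j\gamma_j+\delta_j$ for $j=r-1,\dots,1$. Then $\gamma_0>0$, and we scale $\Pi$ so that $\gamma_0=1$. Put
$$c=\sum_{j=0}^{r-1}\gamma_j\tau^je_j,\qquad k=\dot c+A'c=\sum_{j=1}^{r-1}\delta_j\tau^{j-1}e_j,\qquad\sigma=c'\hat Pc=\sigma(0)\,\tau^{2r-1}.$$
These satisfy
$$c'B=0,\qquad c'e_0=1,\qquad k'e_0=0,\qquad\dot\sigma=2c'\hat Pk . \tag{12}$$
Since $B'e^{-A's}k=\tau^{r-2}\Pi(s/\tau)$, expanding $e^{-As}B$ in the integral for $\hat P$ gives
$$\hat Pk=b_0\tau^{r-1}B-b_1\tau^rAB . \tag{13}$$

### B. SDE representation

Let $\varphi$ be smooth, with $\varphi_z$ bounded and nonconstant and $\sigma(0)\sup|\varphi_{zz}|<1$. The equation $\zeta=z-\sigma(t)\varphi_z(z)$ defines a smooth function $z(t,\zeta)$. Set
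$$g(t,\zeta)=\varphi_z(z),\qquad\psi(t,\zeta)=\varphi(z)-\tfrac12\sigma g^2 .$$
Differentiation gives $\psi_\zeta=g$ and $\psi_t=\frac12\dot\sigma g^2$. The functions $g$, $g_\zeta=\varphi_{zz}/(1-\sigma\varphi_{zz})$ and $g_t=\dot\sigma gg_\zeta$ are bounded. For $t<1$, strict concavity gives the Hopf–Lax formula
$$\psi(t,\zeta)=\max_z\big\{\varphi(z)-(\zeta-z)^2/2\sigma\big\}. \tag{14}$$
From now on $g$ and $\psi$ are evaluated at $\zeta=c'\xi$.

**Proposition 4.** *The force*
$$f=D(b_1\tau^rg)-b_0\tau^{r-1}g=-(b_0+rb_1)\tau^{r-1}g+b_1\tau^r\big(g_t+g_\zeta\,k'\xi\big)$$
*satisfies (A1) and is not affine. Every end-point $y=\bar xe_0$, $\bar x\in\mathbb R$, is exact, with*
$$V_y(t,\xi)=V^0_y\big(t,\xi-b_1\tau^rgB\big)+\psi-\varphi(\bar x),\qquad p_y=a(t)e^{-V_y}. \tag{15}$$

*Proof.* The bounds on $g$ and its derivatives give (A1). The function $g(t,\cdot)$ is bounded and nonconstant, so it is not affine. If $b_1\ne0$, then $\nabla_Bf=b_1\delta_{r-1}\tau^{2r-2}g_\zeta$ depends on $\xi$. If $b_1=0$, then $b_0\ne0$ by (13), and $f=-b_0\tau^{r-1}g$. In both cases $f$ is not affine.

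Let $W$ denote the expression for $V_y$ in (15), and put $\eta=\xi-b_1\tau^rgB$. Since $c'B=0$, we have $c'\eta=\zeta$ and
$$\nabla_BW=(\nabla_BV^0_y)(t,\eta),\qquad\Delta_BW=\Delta_BV^0_y .$$
By (13) and the definition of $f$, system (4) becomes $\dot\eta=A\eta-g\hat Pk+Bu$. Using (12), we find along its solutions
$$\frac{d}{dt}V^0_y(t,\eta)=\tfrac12|\nabla_BW|^2+u\,\nabla_BW-g\,k'(\eta-y),$$
$$\frac{d\psi}{dt}=\tfrac12\dot\sigma g^2+g\big(k'\eta-g\,c'\hat Pk\big)=g\,k'\eta .$$
Because $k'y=0$, the sum of these two identities is (8). Hence $W$ solves (6).

The Cauchy–Schwarz inequality gives $V^0_y(t,\eta)\ge(\zeta-\bar x)^2/2\sigma$. Together with (14), this shows that $W\ge0$.

It remains to check (7). By scaling, $B'\hat P^{-1}B$ is a constant multiple of $1/\tau$. Hence $\sqrt{V^0_y(t,\eta)}-\sqrt{V^0_y(t,\xi)}=O(\tau^{r-1/2})$ uniformly in $\xi$. Moreover,
$$|\psi-\varphi(\bar x)|\le C\big(\sigma+|\zeta-\bar x|\big)\le C\Big(\sigma+\sqrt{2\sigma V^0_y(t,\xi)}\Big).$$
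So (7) holds and Lemma 3 applies. ∎

For $r=2$ we have $c'\xi=x$, $\sigma=\tau^3/3$, $b_0=1$ and $b_1=\frac12$. This proves the claims of Section III-B.

## V. The bound for a time-varying system

We now prove the inequality in Theorem 2. Replacing $\xi$ by $\Phi(1,t)\xi$ leaves the end-points unchanged, so in this section we take $A=0$. Then $D=\partial_t$, and $B_j$ is the $j$th derivative of $B$.

For a smooth vector function $e(t)$, write $\partial_e=e(t)'\nabla$. We say that $h(t,\xi)$ is *constant along* $e$ if $\partial_eh\equiv0$, and *affine along* $e$ if $\partial_e^2h\equiv0$. In the latter case put $b=\partial_eh$. Differentiating $h(t,\xi+se)=h(t,\xi)+sb(t,\xi)$ in $t$ gives
$$h_t(\xi+se)=h_t(\xi)+s\,(b_t-\partial_{\dot e}h)(\xi)-s^2\,\partial_{\dot e}b(\xi). \tag{16}$$
In particular, if $h$ is constant along $e$, then
$$h_t(\xi+se)=h_t(\xi)-s\,\partial_{\dot e}h(\xi). \tag{17}$$

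### A. One exact end-point

**Proposition 5.** *If $y$ is exact, then $V_y$ is smooth on $[0,1)\times\mathbb R^n$, and $V_y+\log p_y$ and $\Delta_BV_y$ depend on $t$ only. Moreover, $v\mapsto V_y(t,\xi+Bv)$ is a polynomial of degree at most two.*

*Proof.* The function $\ell=V_y+\log p_y$ is locally Lipschitz, and $\nabla_B\ell=0$ almost everywhere. By Fubini's theorem and continuity, $\ell(t,\xi+B(t)v)=\ell(t,\xi)$ everywhere.

Equations (3) and (6) give $\ell_t=-\frac12\Delta_B\log p_y$ almost everywhere. Therefore $\ell(t,\xi)-\ell(0,\xi)$ is smooth. It follows that $\ell(0,\cdot)$ has a smooth derivative along each column of each $B(t)$. These columns span $\mathbb R^n$, so $\ell$ and $V_y$ are smooth, and
$$\ell_t=\tfrac12\Delta_BV_y .$$

By (17), $\ell_t(t,\xi+Bv)$ is affine in $v$. Hence $v\mapsto V_y(t,\xi+Bv)$ is biharmonic. It grows at most quadratically, so by Liouville's theorem it is a polynomial of degree at most two. Being nonnegative, it has a nonnegative Laplacian. Thus $\ell_t\ge0$ everywhere.

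Now suppose that $\ell$ is constant along $e$. For $h=\ell$, the right side of (17) is nonnegative for all real $s$. Hence $\ell$ is constant along $\dot e$. By induction $\ell$ is constant along the columns of every $B_j$, and (A2) shows that it depends on $t$ only. ∎

For a column $e$ of $B$ we therefore have
$$\partial_eV_y(\xi)=\frac{V_y(\xi+se)-V_y(\xi-se)}{2s}.$$
Taking $s=1+|\xi|$ and using Lemma 1, we obtain for exact $y$ and $z$
$$|\nabla_BV_y|\le C(1+|\xi|),\qquad\nabla_B(V_y-V_z)=o(|\xi|). \tag{18}$$
The first bound is locally uniform in $t<1$.

### B. Several exact end-points

The following lemma will be used twice.

**Lemma 6.** *Let $h$ be smooth for $t$ in an interval, and suppose that $h$ and $h_t$ are $o(|\xi|^2)$ at each $t$. If $b=\partial_eh$ is constant along $e$ and along the columns of $B$, then $b$ depends on $t$ only.*

*Proof.* Letting $s\to\infty$ in (16) shows that $b$ is constant along $\dot e$. Taking $s=|\xi|$ then gives
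$$\partial_{\dot e}h=b_t+o(|\xi|). \tag{19}$$
Suppose that $b$ is constant along some $\theta(t)$. Applying (17) to the direction $s\theta+\rho\dot e$ yields
$$b_t(\xi+s\theta+\rho\dot e)=b_t(\xi)-s\,\partial_{\dot\theta}b(\xi)-\rho\,\partial_{\ddot e}b(\xi).$$
Fix $\xi$, integrate over $-s\le\rho\le s$, and use (19). As $s\to\infty$,
$$h(\xi+s\theta+s\dot e)-h(\xi+s\theta-s\dot e)=-2s^2\,\partial_{\dot\theta}b(\xi)+o(s^2).$$
The left side is $o(s^2)$, so $b$ is constant along $\dot\theta$. Induction and (A2) finish the proof. ∎

Assume that $\mathcal E\neq\emptyset$. Fix $y_*\in\mathcal E$ and write $V=V_{y_*}$ and $K=f-\nabla_BV$. By (18), the closed loop $\dot\xi=BK$ has a flow $\Psi_t$, $0\le t<1$, of diffeomorphisms of $\mathbb R^n$. Equation (6) reads
$$V_t+K'\nabla_BV+\tfrac12|\nabla_BV|^2=0. \tag{20}$$
Each further exact end-point supplies a conserved quantity of this closed loop.

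**Proposition 7.** *There are an integer $d\ge\dim\mathcal E$, a $d\times m$ matrix function $\beta(t)$, and a smooth map $q:[0,1)\times\mathbb R^n\to\mathbb R^d$ whose Jacobian $q_\xi$ has rank $d$ everywhere, such that*
$$q_\xi B=\beta(t),\qquad q_t=-\beta K,\qquad q=o(|\xi|^2)\ \text{ at each }t. \tag{21}$$

*Proof.* For $y\in\mathcal E$ let $N=V_y-V$. By Lemma 1, $N=o(|\xi|^2)$. By Proposition 5, $N(t,\xi+Bv)$ is then affine in $v$. Subtracting the two equations (6) gives
$$N_t=-K'\nabla_BN+\tfrac12|\nabla_BN|^2,$$
which is $o(|\xi|^2)$ by (18). Lemma 6 shows that $\nabla_BN$ depends on $t$ only. Thus $N-\frac12\int_0^t|\nabla_BN|^2ds$ is a scalar solution of (21). Let $\mathcal Q$ be the linear span of these functions and the constants.

Every $h\in\mathcal Q$ is conserved by $\Psi_t$. If $\nabla h$ vanishes at one point, it vanishes along a whole closed-loop trajectory. Since $\nabla_Bh$ depends on $t$ only, it then vanishes identically. So $h_t=0$, and $h$ is constant by (A2). Hence $\mathcal Q$ modulo constants has a dimension $d\le n$, and a basis $q=(q_1,\dots,q_d)'$ has Jacobian of rank $d$ everywhere.

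Let $S$ be the diffeomorphism that sends $\xi(0)$ to $\xi(1)$ when $u=0$. For $y\in\mathcal E$, the function $V_y(0,\cdot)$ vanishes at $S^{-1}y$. By Gronwall's inequality it is at least $C^{-1}|S\xi-y|^2$ nearby. Thus $S^{-1}y$ is a nondegenerate critical point of $V(0,\cdot)+\lambda'q(0,\cdot)$ for some $\lambda\in\mathbb R^d$.

By the implicit function theorem, the pairs $(\xi,\lambda)$ for which $\xi$ is such a critical point form a $d$-dimensional manifold. Its image under the smooth map $(\xi,\lambda)\mapsto S\xi$ contains $\mathcal E$. Therefore $\dim\mathcal E\le d$. ∎

### C. The number of conserved quantities

**Proposition 8.** *If $r\ge2$ and $d\ge n-r+2$, then $f$ is affine.*

*Proof.* We first show that $[\beta,\dot\beta]$ has rank $2m$ on an open dense set of times. Differentiate $q_\xi B=\beta$ repeatedly in $t$, using $\partial_tq_\xi=-\beta K_\xi$. This gives
$$q_\xi B_j=\beta^{(j)}+\sum_{i<j}\beta^{(i)}M_{ij}(t,\xi)$$
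with smooth matrices $M_{ij}$. Consequently,
$$\operatorname{rank}[\beta,\dots,\beta^{(r-1)}]=\operatorname{rank}\big(q_\xi[B_0,\dots,B_{r-1}]\big)\ge rm-(n-d)\ge rm-r+2. \tag{22}$$
Suppose that $[\beta,\dot\beta]$ has rank less than $2m$ on an interval. On a subinterval there is then a smooth relation $\beta\theta_0+\dot\beta\theta_1=0$ in which either $\theta_1$ never vanishes, or $\theta_1\equiv0$ and $\theta_0$ never vanishes. This relation and its first $r-2$ derivatives are $r-1$ relations among the columns of $[\beta,\dots,\beta^{(r-1)}]$. They are independent because their highest orders differ. This contradicts (22).

Next we show that $K$ is affine. Work on an interval where $[\beta,\dot\beta]$ has rank $2m$, and consider the smooth vector functions $\nu(t)$ with $\nu'\beta=0$. At each time, the values of these functions and of their derivatives span $\mathbb R^d$. Indeed, a vector orthogonal to every $\nu$ has the form $\beta\theta$. If it is also orthogonal to every $\dot\nu$, then $\nu'\dot\beta\theta=-\dot\nu'\beta\theta=0$ for every $\nu$. So $\dot\beta\theta$ lies in the range of $\beta$, which forces $\theta=0$.

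We claim that every $q_\xi B_j$ depends on $t$ only. This holds for $j=0$. Assume it for $j$, and let $e$ be a column of $B_{j+1}$. From
$$q_\xi B_{j+1}=\frac{d}{dt}(q_\xi B_j)+\beta K_\xi B_j$$
we see that $\partial_e(\nu'q)$ depends on $t$ only. Thus $\nu'q$ is affine along $e$. By (16), so is $(\nu'q)_t=\dot\nu'q$. Hence all components of $q$ are affine along $e$. Also, $\partial_eq$ is constant along the columns of $B$, by (21). Lemma 6 now shows that $\partial_eq$ depends on $t$ only, which proves the claim.

By (A2), $q$ is affine in $\xi$. Since $q_t=-\beta K$ and $\beta$ is injective, $K$ is affine on our interval. By density and continuity it is affine for all $t<1$.

It remains to pass from $K$ to $f$. The flow $\Psi_t$ is now affine, with linear part $M(t)$, say. Put $U(t,z)=V(t,\Psi_tz)$ and $\tilde B=M^{-1}B$. Equation (20) and the uncontrolled system $\dot\xi=Bf$ become
$$U_t+\tfrac12|\tilde B'\nabla U|^2=0,\qquad\dot z=\tilde B\tilde B'\nabla U .$$
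Hence $\nabla U$ is constant along uncontrolled trajectories, and their flow is
$$z\mapsto z+\Gamma(t)\nabla U(0,z),\qquad\Gamma(t)=\int_0^t\tilde B\tilde B'ds . \tag{23}$$
Here $\Gamma(t)>0$ for $t>0$, because feedback preserves controllability.

The divergence of $\tilde B\tilde B'\nabla U$ is $\Delta_BV$, which depends on $t$ only. By Liouville's formula, the determinant of
$$I+\Gamma(t)^{1/2}\,\nabla^2U(0,z)\,\Gamma(t)^{1/2}$$
is positive and independent of $z$. This symmetric matrix equals $I$ at $t=0$ and is never singular, so it is positive definite. Thus, for fixed $t\in(0,1)$, the function $\frac12z'\Gamma(t)^{-1}z+U(0,z)$ is convex and has constant positive Hessian determinant.

The Jörgens–Calabi–Pogorelov theorem [15] states that a smooth convex function on $\mathbb R^n$ with constant positive Hessian determinant is a quadratic polynomial. So the flow (23) is affine. Therefore $Bf$ is affine for $t<1$, and $f$ is affine on $[0,1]$ by injectivity of $B$ and continuity. ∎

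**Proposition 9.** *If $m=n$ and $d\ge n-1$, then $f$ is affine.*

*Proof.* Here $B$ is invertible. By Proposition 5 and Lemma 1, $V$ is quadratic in $\xi$ with positive definite Hessian. By (21), $q$ and $\beta K$ are affine, and $\beta$ has rank $d\ge n-1$. At a fixed $t<1$ we may therefore write $K=K_0+\kappa(\xi)\theta$, with $K_0$ affine, $\theta$ a unit vector and $\kappa$ a smooth scalar function.

By (20), the product of $\kappa$ with the nonconstant affine function $\theta'\nabla_BV$ is a polynomial of degree at most two. This polynomial vanishes on the zero set of $\theta'\nabla_BV$, so it is divisible by that function. Hence $\kappa$ is affine, and so is $f=K+\nabla_BV$. ∎

Propositions 7–9 prove the inequality in Theorem 2. In the remaining case, $r=1$ and $m<n$, it reads $\dim\mathcal E\le n$ and needs no proof.

## VI. Bridges for an arbitrary constant pair

We now show that the bound is attained. Linear changes of state, orthogonal changes of input, and the transfer of a linear feedback between $A\xi$ and $Bf$ affect neither $\dim\mathcal E$ nor whether $f$ is affine.

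Brunovský's theorem [16] brings (4), by a change of state and a feedback, to the form
$$x_i^{(r_i)}=\big(G(f+u)\big)_i,\qquad r_1\ge\dots\ge r_m=r,$$
with $G$ invertible. Let $L$ be invertible and lower triangular. Replacing $x_i$ by $\sum_{j\le i}L_{ij}x_j^{(r_j-r_i)}$ is a linear change of state that turns $G$ into $LG$. By Gram–Schmidt we can make $LG$ orthogonal. We may thus assume that $G=I$, so that the chains are driven by independent Wiener processes. There are three cases.

**Case $r\ge2$.** Apply the force of Proposition 4 to the shortest chain and no force to the others. Minimum energies add and transition densities multiply. Hence $\mathcal E$ contains the product of a line with $\mathbb R^{n-r}$.

**Case $m=n$.** For $n\ge2$ use (9). For $n=1$ the bound says that $\mathcal E$ is empty for every non-affine force.

**Case $r=1$, $m<n$.** Here $r_1\ge2$. Apply the force $\dot x_1\cos x_1$ to the last chain. Replacing $x_m$ by $x_m-\sin x_1$ removes this force from both (2) and (4), so $\mathcal E=\mathbb R^n$.

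This completes the proof of Theorem 2. ∎

The third example is only a linear system in curved coordinates. The first two are not. A smooth change of state coordinates on $[0,1]\times\mathbb R^n$ that made (2) and (4) linear would make every end-point exact, contrary to the bound.

## VII. Illustrative examples

Take $\varphi(z)=-\cos z$ in Section III-B. Then $z(t,x)$ solves Kepler's equation $x=z-\frac13\tau^3\sin z$, and (10) becomes
$$f=-2\tau\sin z+\frac{3\tau^2\cos z}{2(3-\tau^3\cos z)}\,\big(v-\tau^2\sin z\big).$$
This force is periodic in $x$. For every $\bar x$, its bridge to $(\bar x,0)$ is given by (11) with $g=\sin z$.

The friction coefficient in this example depends on position, and that cannot be avoided. The next result shows, for instance, that the damped pendulum $f=-\sin x-\lambda v$ has no exact end-point at all.

**Proposition 10.** *For the scalar particle (1), let $f=f_0(t,x)-\lambda(t)v$ satisfy (A1). If some end-point is exact, then $f$ is affine.*

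*Proof.* Let $y=(\bar x,\bar v)$ be exact. By Proposition 5 and Lemma 1,
$$V_y=\tfrac12\alpha(t)\big(v-\mu(t,x)\big)^2+\chi(t,x),$$
where all functions are smooth, $\alpha>0$, and $\chi(0,x)\to\infty$ as $|x|\to\infty$. Setting $v=\mu$ in (6) gives $\chi_t+\mu\chi_x=0$. The remaining terms of (6) give
$$f=\mu_t+v\mu_x-\chi_x/\alpha+\tfrac12(\alpha-\dot\alpha/\alpha)(v-\mu). \tag{24}$$
Comparing coefficients of $v$ shows that $\mu$ is affine in $x$. So $\chi(t,\cdot)$ is the composition of $\chi(0,\cdot)$ with an affine map.

Minimizing over $v$ in part 3 of Lemma 1 gives, for each $X$,
$$\chi\big(t,\ \bar x-\tau\bar v+\tau^{3/2}X\big)\to\tfrac32X^2\qquad\text{as }t\to1 .$$
The left side has the form $\chi(0,\rho_1(t)X+\rho_0(t))$. The cases $X=0$ and $X=1$ show that $\rho_0$ and $\rho_1$ stay bounded. Passing to a convergent subsequence, we get $\chi(0,\rho_1X+\rho_0)=\frac32X^2$ for all $X$. Hence $\chi$ is quadratic in $x$ at every time, and $f$ is affine by (24). ∎

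## VIII. Conclusion

For smooth forces of linear growth acting through the noise channels of a constant controllable pair, we have found the largest dimension of a set of end-points on which the representation of [1] survives a nonlinearity. With a single input and at least two states this dimension is one, whatever the order of the system. For an inertial particle in $\mathbb R^m$ it is $2m-1$.

When $r=1$ and $m<n$, the maximum is attained by linear systems in disguise, and we have not determined what it becomes once these are excluded. Forces of faster growth, and nonlinearities outside the range of $B$, are also not covered by our bound.

## References

[1] Y. Chen and T. T. Georgiou, "Stochastic bridges of linear systems," *IEEE Trans. Automat. Control*, vol. 61, pp. 526–531, 2016. arXiv:1407.3421.

[2] B. Delyon and Y. Hu, "Simulation of conditioned diffusion and application to parameter estimation," *Stochastic Process. Appl.*, vol. 116, pp. 1660–1675, 2006.

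[3] M. Schauer, F. van der Meulen, and H. van Zanten, "Guided proposals for simulating multi-dimensional diffusion bridges," *Bernoulli*, vol. 23, pp. 2917–2950, 2017.

[4] J. Bierkens, F. van der Meulen, and M. Schauer, "Simulation of elliptic and hypo-elliptic conditional diffusions," *Adv. Appl. Probab.*, vol. 52, pp. 173–212, 2020.

[5] W. H. Fleming, "Exit probabilities and optimal stochastic control," *Appl. Math. Optim.*, vol. 4, pp. 329–346, 1978.

[6] P. Dai Pra, "A stochastic control approach to reciprocal diffusion processes," *Appl. Math. Optim.*, vol. 23, pp. 313–329, 1991.

[7] E. Vanden-Eijnden and J. Weare, "Rare event simulation of small noise diffusions," *Comm. Pure Appl. Math.*, vol. 65, pp. 1770–1803, 2012.

[8] I. N. Mamede and F. Coghi, "Rare events of small-noise Doob conditioned processes," arXiv:2605.24537, 2026.

[9] L. S. Schulman, *Techniques and Applications of Path Integration*. Wiley, 1981.

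[10] I. Benjamini and S. Lee, "Conditioned diffusions which are Brownian bridges," *J. Theoret. Probab.*, vol. 10, pp. 733–736, 1997.

[11] F. Hildebrandt and S. Rœlly, "Pinned diffusions and Markov bridges," arXiv:1711.08617, 2017.

[12] L. Hörmander, "Hypoelliptic second order differential equations," *Acta Math.*, vol. 119, pp. 147–171, 1967.

[13] K. Ichihara and H. Kunita, "A classification of the second order degenerate elliptic operators and its probabilistic characterization," *Z. Wahrsch. Verw. Gebiete*, vol. 30, pp. 235–254, 1974.

[14] J.-M. Bony, "Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés," *Ann. Inst. Fourier*, vol. 19, pp. 277–304, 1969.

[15] A. V. Pogorelov, "On the improper convex affine hyperspheres," *Geom. Dedicata*, vol. 1, pp. 33–46, 1972.

[16] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, vol. 6, pp. 173–188, 1970.
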